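# The Dimension-Free Oracle Complexity of the Symmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many iterations the symmetric eigenvalue complementarity problem (EiCP) requires when its matrix $A$ is large and accessible only through an oracle. We take $B=I$ and $\|A\|_2\le1$. With Euclidean normalization of its iterates, the spectral block active set algorithm reduces the residual to $\varepsilon$ with $O(\varepsilon^{-2})$ matrix-vector products. We prove that this is the best possible dimension-free bound, even if much more expensive iterations are allowed. Every randomized algorithm needs $\Omega(\varepsilon^{-2})$ iterations if each iteration may run a preconditioned Krylov method for a number of steps polynomial in $1/\varepsilon$. Every deterministic algorithm needs $\Omega(\varepsilon^{-2})$ iterations if each iteration may solve exactly a linear system built from $A$, as semismooth Newton and interior-point methods do. The hard matrices are dense, and their order is polynomial in $1/\varepsilon$. Both lower bounds also hold for nonconvex quadratic programs on a known box.

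**Keywords:** Complementarity Problems, Eigenvalue Problems, Oracle Complexity, Large-Scale Optimization

**MSC:** 90C33, 65F15, 90C60, 68Q17

## 1. Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, the symmetric eigenvalue complementarity problem (EiCP) asks for $\lambda\in\mathbb R$ and $x\neq0$ with

$$\lambda x-Ax\ge0,\qquad x\ge0,\qquad x^\top(\lambda x-Ax)=0. \tag{1}$$

The number $\lambda$ is a complementary eigenvalue [19]. The general problem has $\lambda Bx$ in place of $\lambda x$, with $B$ positive definite. We take $B=I$ throughout. The solutions of (1) correspond to the stationary points of the Rayleigh quotient on the nonnegative orthant [17]. We scale $A$ so that $\|A\|\le1$ and call $(\lambda,x)$ an *$\varepsilon$-solution* if

$$\|x\|=1,\qquad \|\min\{x,\lambda x-Ax\}\|\le\varepsilon. \tag{2}$$

The spectral projected-gradient method [11] and the spectral block active set (Spectral BAS) algorithm of Brás, Fischer, Júdice, Schönefeld and Seifert [3] use one product with $A$ per iteration. In [3], second-order steps were deliberately left out to keep the iterations cheap. The experiments there show that low accuracy is reached quickly, while higher accuracy can be difficult. This raises the question of whether the difficulty is due to the cheap steps or to the problem.

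For the ordinary eigenvalue problem, better linear algebra helps. A residual $\varepsilon$ is obtained deterministically with $O(\varepsilon^{-1})$ products [13]. With a random start, the Chebyshev argument for the Lanczos method gives $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ products, cf. [14]. In both cases a single Krylov subspace suffices. One may therefore hope to accelerate an active set method by running Lanczos on each face, or by taking Newton steps as in [1].

In this paper, we show that neither idea can improve the exponent of the dimension-free worst-case bound. Spectral BAS with Euclidean normalization needs $O(\varepsilon^{-2})$ products (Theorem 1). For every fixed integer $\nu\ge0$, and for a suitable $n$ polynomial in $1/\varepsilon$, we prove the following.

- Every deterministic algorithm needs $\Omega(\varepsilon^{-2})$ exact solutions of linear systems in which $A$ occurs up to $\varepsilon^{-\nu}$ times (Theorem 2).
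- Every randomized algorithm needs $\Omega(\varepsilon^{-2})$ runs of preconditioned Krylov methods with up to $\varepsilon^{-\nu}$ steps each (Theorem 3).

In particular, the dimension-free matrix-vector complexity of (1) is $\Theta(\varepsilon^{-2})$, with or without randomization. We also show that deterministic algorithms need $\Omega(\sqrt n/\log n)$ linear systems, for infinitely many $n$, to approximate some complementary eigenvalue within a small absolute constant.

Chains of coordinates that can only be discovered one at a time are the standard tool for such bounds [16, 6]. They give $\Omega(\varepsilon^{-2})$ for general functions with a Lipschitz gradient [6]. With a Lipschitz Hessian and no constraints, the exponent drops to $7/4$ [5], and this is sharp [22, 23]. Xie and Wright [21] attain the exponent $7/4$ under bound constraints, for a scaled optimality measure different from (2). The closest result to ours is [24], where the exponent $2$ is shown to persist in constrained optimization despite higher-order smoothness. Matrix-vector lower bounds are known for eigenvectors [20], linear systems [4, 8] and matrix games [12]. Exact stationary points of quadratic programs are CLS-hard to compute [9, 10]. To our knowledge, none of these works gives an oracle lower bound for (1), or covers the two stronger kinds of iteration considered here.

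Our setting has three obstacles. The orthant is known, so a chain cannot be hidden by a rotation. Problem (1) is homogeneous, so a solution need not involve the start of the chain. Finally, one linear system can pass information through a whole chain. We hide the chain in sparse 0–1 vectors, force its start by nested averaging operators, and prove that linear operations cannot extract a sparse vector from noise.

The remaining sections are arranged as follows. Section 2 describes the computational model and gives the upper bound. The hard problems are introduced in Section 3, and Section 4 treats linear operations. The lower bounds are proved in Sections 5 and 6. Section 7 contains conclusions.

**Notation.** We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, and $K^+$ for the Moore–Penrose inverse. The orthogonal projector onto a subspace $Z$ is $\Pi_Z$. A vector $y\in\mathbb R^N$ with $N=Lm$ is split into consecutive blocks $y^1,\dots,y^L\in\mathbb R^m$, and $\|y\|_*:=\max_t\|y^t\|/\sqrt m$.

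## 2. Computational model and upper bound

An algorithm knows $n$ and $\varepsilon$, works in exact arithmetic, and has unlimited computing power. It learns about $A$ only through queries. Its decisions are measurable functions of the earlier answers and, if it is randomized, of a random seed. We consider three kinds of queries.

- A *product* returns $Az$ for a chosen vector $z$.
- A *solve of order $p$* returns $\big(H+\sum_{j=1}^pM_jAN_j\big)^+b$ for chosen matrices $H,M_j,N_j$ and a chosen vector $b$, of any compatible sizes.
- A *Krylov round of length $p$* starts with the choice of a vector $z_0$ and matrices $M_1,\dots,M_p\in\mathbb R^{n\times n}$. Then, for $j=1,\dots,p$, the algorithm chooses
$$z_j\in\operatorname{span}\big\{M_iw \mid 1\le i\le p,\ w\in\{z_0,z_1,Az_1,\dots,z_{j-1},Az_{j-1}\}\big\} \tag{3}$$
and receives $Az_j$. The coefficients in (3) may depend on everything seen so far.

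A product is a round of length 1. It is also a solve of order 1, namely of the system $\theta=1$, $w-Az\theta=0$. The systems of block pivoting, semismooth Newton and interior-point methods for (1) are solves of order 1. No restriction is placed on their condition numbers.

A Krylov round can run Lanczos, conjugate gradients or GMRES on a principal submatrix, with any preconditioner fixed at the start of the round. A general componentwise operation such as $z\mapsto\max\{z,0\}$ starts a new round.

We briefly recall Spectral BAS. Let $\beta>0$, $\eta_{\min}\in(0,1)$ and $f(x):=-x^\top Ax/x^\top x$. At $x\ge0$ with $g:=\nabla f(x)$, the direction is

$$d_i:=-x_i\ \text{ if } x_i\le\beta g_i,\qquad d_i:=-\min\{x_i,\bar\eta g_i\}\ \text{ otherwise},$$

where $\bar\eta\in[\eta_{\min},1/\eta_{\min}]$ is the spectral parameter. An exact line search on $[0,1]$ follows. We normalize the iterates by $\|x\|=1$ instead of $e^\top x=1$. The next result is a quantitative form of the convergence proof in [3].

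**Theorem 1.** *Let $A$ be symmetric with $\|A\|\le1$, and let $\varepsilon\in(0,1]$. Spectral BAS with Euclidean normalization finds an $\varepsilon$-solution with $O(\varepsilon^{-2})$ products. The constant depends only on $\beta$ and $\eta_{\min}$.*

**Proof:** Let $\|x\|=1$ and $\lambda:=x^\top Ax$. Then $g=2(\lambda x-Ax)$ and $|d_i|\ge\eta_{\min}|\min\{x_i,g_i/2\}|$. Hence $\|d\|>\eta_{\min}\varepsilon$ unless (2) holds. As in [3, Lemma 1], $g_id_i\le-\gamma d_i^2$ for all $i$, with $\gamma:=\min\{1/\beta,\eta_{\min}\}$.

For $s\in[0,1/2]$ we have $x+sd\ge x/2$, and $\|\nabla^2f\|$ is bounded at these points by an absolute constant $\theta$. Thus the line search reduces $f$ by at least $\frac\gamma2\min\{\frac12,\frac\gamma\theta\}\|d\|^2$. The assertion follows because $|f|\le1$ and each iteration needs only the product $Ad$. □

## 3. Properties of the hard problems

Throughout, $\rho>0$ is a sufficiently small absolute constant, and

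$$k:=\rho m,\qquad \omega:=10^{-3},\qquad \delta:=\omega\rho^2/3.$$

We consider the box constrained program

$$F(y):=y^\top Qy+2q^\top y\to\max\quad\text{s.t.}\quad y\in[0,1]^N, \tag{4}$$

where

$$Q=Q^\top,\qquad \|Qy\|_*\le\|y\|_*\ \text{ for all } y,\qquad q\in[0,1]^N. \tag{5}$$

Applying (5) to eigenvectors gives $\|Q\|\le1$. A feasible $y$ is called *$\delta$-stationary* if

$$\big((Qy+q)^t\big)^\top(z-y^t)\le\delta m\qquad\text{for all } t \text{ and all } z\in[0,1]^m.$$

### 3.1. Chains

Put $\phi(z):=e^\top z/k$. Vectors $\xi^1,\dots,\xi^L\in\{0,1\}^m$ and matrices $G_1,\dots,G_{L-1}\in\mathbb R^{m\times m}$ form a *chain* if $|\phi(\xi^t)-1|\le0.01$, $\|G_t\|\le1/\rho$, and

$$\Big|z^\top\Big(G_t-\tfrac1k\xi^{t+1}(\xi^t)^\top\Big)z'\Big|\le\omega k\big(1+\phi(z)^2+\phi(z')^2\big)\qquad\text{for all } z,z'\in[0,1]^m. \tag{6}$$

We define $Q$ and $q$ by $Qy+q=\frac\rho3h$, where

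$$h^t:=G_{t-1}y^{t-1}+G_t^\top y^{t+1}-\tfrac14\phi(y^t)e. \tag{7}$$

For $t=1$ the first term is replaced by $\xi^1$, and for $t=L$ the second term is absent. The bound $\|G_t\|\le1/\rho$ implies (5).

**Lemma 1.** *If $y$ is $\delta$-stationary for a chain, then*

*(i) $(\xi^L)^\top y^L\ge0.4\sqrt k\,\|y^L\|>0$,*

*(ii) $F(y)\ge0.8(L-1)\rho k/3$.*

**Proof:** Put $\phi_t:=\phi(y^t)$, $\Phi:=\max_t\phi_t$, $\sigma_t:=\phi(\xi^t)$ and $a_t:=(\xi^t)^\top y^t/k\in[0,\sigma_t]$. Let $a_0:=1$ and $a_{L+1}:=0$. For $z\in[0,1]^m$, stationarity gives $(h^t)^\top(z-y^t)\le\omega k$, and (6) gives

$$\Big|\frac{(h^t)^\top z}k-(a_{t-1}+a_{t+1})\frac{(\xi^t)^\top z}k+\frac{\phi_t\phi(z)}4\Big|\le2\omega\big(1+\Phi^2+\phi(z)^2\big). \tag{8}$$

First, compare $y^t$ with $z=0$ in a block where $\phi_t=\Phi$. This yields

$$-\omega\le2.05-\Phi^2/4+2\omega(1+2\Phi^2),$$

so that $\Phi\le3$. Hence the right-hand side of (8) is at most $0.038$ for $z\in\{y^t,\xi^t\}$.

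Next, compare $y^t$ with $z=\xi^t$. We obtain

$$(a_{t-1}+a_{t+1})(\sigma_t-a_t)\le\tfrac14\phi_t(\sigma_t-\phi_t)+0.077\le\tfrac1{16}\sigma_t^2+0.077\le0.141.$$

Thus $a_{t-1}\ge0.8$ implies $a_t\ge0.8$, and the latter holds for $t=1,\dots,L$. Since $\|y^L\|^2\le e^\top y^L\le3k$, assertion (i) follows.

Finally, stationarity and (8) give

$$(h^t)^\top y^t/k\ge\sigma_t(a_{t-1}+a_{t+1}-0.75)-0.039.$$

This is at least $0.8$ for $t<L$ and positive for $t=L$. Because $F(y)\ge\frac\rho3h^\top y$, assertion (ii) follows. □

### 3.2. Reduction to the EiCP

Let $L$ and $m$ be powers of two with $N\le L^\kappa$ for an integer $\kappa\geq1$. For $j=0,\dots,\kappa$, let $P_j$ average a vector over consecutive groups of $\min\{L^j,N\}$ coordinates. The $P_j$ are orthogonal projectors with nonnegative entries. They satisfy $P_0=I$, $P_\kappa=ee^\top/N$ and $P_iP_j=P_{\max\{i,j\}}$.

Each group lies in one block or is a union of blocks, so $\|P_jy\|_*\le\|y\|_*$. Each group of $P_{j+1}$ consists of at most $L$ groups of $P_j$, so

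$$\|P_{j+1}u\|\ge L^{-1/2}\|P_ju\|\qquad\text{for all } u\ge0. \tag{9}$$

Let $\gamma:=1/(4\kappa)$ and $S:=\gamma\sum_{j=1}^\kappa(P_j-I)$. Put $E_j:=P_j-P_{j+1}$ for $j<\kappa$ and $E_\kappa:=P_\kappa$. Then $S$ equals $-\gamma(\kappa-j)I$ on the range of $E_j$.

With $C:=\operatorname{diag}(q)$ and $0<\eta\le1/4$, we define

$$A:=\frac13\begin{pmatrix}S&\eta I+\eta^2C&\eta I\\ \eta I+\eta^2C&\eta Q-I&-I\\ \eta I&-I&-I\end{pmatrix}. \tag{10}$$

This matrix is symmetric, has order $n=3N$, and satisfies $\|A\|\le1$. Its three groups of variables are called $u$, $y$ and $s$. The vector $u$ will be forced to be almost constant. The vector $s$ is a penalized slack for the upper bounds, as in [10].

**Lemma 2.** *There is $\eta>0$, depending only on $\kappa$ and $\rho$, with the following property. Suppose that (5) holds, that $\varepsilon\sqrt L\le\eta^4$, and that $(\lambda,x)$ is an $\varepsilon$-solution for (10). Then a $\delta$-stationary point $\hat y$ of (4) can be computed from $\lambda$, $x$ and $Ax$. It satisfies*

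$$\Big|\frac{3\lambda-\eta^2}{\eta^3}-\frac{F(\hat y)}N\Big|\le\delta. \tag{11}$$

**Proof:** The constants in $O(\cdot)$ depend only on $\kappa$, and $\eta$ is taken sufficiently small.

Let $\bar r:=\min\{x,\lambda x-Ax\}$. The vectors $\tilde x:=x-\bar r$ and $w:=3(\lambda x-Ax-\bar r)$ are nonnegative and complementary, and

$$w=3(\lambda I-A)\tilde x+r,\qquad\|r\|\le3(|\lambda|+2)\varepsilon.$$

Multiplying by $\tilde x^\top$ gives $|\lambda|\le2$, and hence $\|r\|\le12\varepsilon$.

Write $\tilde x=(u,y,s)$, $\mu:=3\lambda$, $v:=y+s$ and $a:=v+\eta Cy$. Then $0\le v\le a\le2v$. The first part of $w$ is $w_u=(\mu I-S)u-\eta a+r_u$. Its $i$th component vanishes if $u_i>0$, and lies in $[0,(r_u)_i]$ if $u_i=0$. Therefore, with $\|r_0\|\le12\varepsilon$,

$$\begin{aligned}(\mu I-S)u&=\eta a+r_0,\\ w_y&=\mu y+v-\eta u-\eta(Qy+\eta Cu)+r_y,\\ w_s&=\mu s+v-\eta u+r_s.\end{aligned} \tag{12}$$

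*Step 1: the mean of $u$ is large.* If $\mu\le-1/2$, then $(\mu I-S)u\le-u/4$. By (12), $0\le u/4+\eta v\le-r_0$. This gives $\eta\|\tilde x\|\le12\varepsilon$, which is impossible. Thus $\mu>-1/2$, and

$$0=y^\top w_y+s^\top w_s\ge(\tfrac12-\eta)\|v\|^2-O(\eta)\|v\|.$$

It follows that $\|v\|=O(\eta)$, $\|u\|\ge3/4$ and $\|(\mu I-S)u\|=O(\eta^2)$. Distinct eigenvalues of $S$ differ by at least $\gamma$. Hence there is $j$ with

$$\mu=-\gamma(\kappa-j)+O(\eta^2),\qquad\|P_ju\|\ge\|E_ju\|\ge1/2.$$

Suppose that $j<\kappa$. Since $u\ge0$, we have $P_{j+1}Su\ge-\gamma(\kappa-j-1)P_{j+1}u$. Applying $P_{j+1}$ to the first equation of (12) gives

$$P_{j+1}r_0\le\big(\mu+\gamma(\kappa-j-1)\big)P_{j+1}u\le-\tfrac\gamma2P_{j+1}u.$$

By (9), $12\varepsilon\ge\gamma/(4\sqrt L)$, which contradicts $\varepsilon\sqrt L\le\eta^4$. Thus $j=\kappa$. This means that $\mu=O(\eta^2)$ and $\bar u:=e^\top u/N\ge1/(2\sqrt N)$.

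*Step 2: $u$ is almost constant in every block.* Divide $u$ by $\bar u$, divide $y,s,v,a,w_y,w_s$ by $\eta\bar u$, and keep their names. From now on, $O(\cdot)$ for vectors refers to $\|\cdot\|_*$. Since $12\varepsilon/(\bar u\sqrt m)\le24\eta^4$, system (12) becomes

$$\begin{aligned}(\mu I-S)u&=\eta^2a+O(\eta^4),\\ w_y&=\mu y+v-u-\eta(Qy+Cu)+O(\eta^3),\\ w_s&=\mu s+v-u+O(\eta^3).\end{aligned}$$

We have $u-e=\sum_{j<\kappa}E_ju$, and $\mu+\gamma(\kappa-j)\ge\gamma/2$ for $j<\kappa$. The first equation therefore gives $\|u-e\|_*=O(\eta^2)(1+\|v\|_*)$. Complementarity in a block where $\|v\|_*$ is attained gives

$$(1-|\mu|-\eta)\|v\|_*\le2\|u\|_*+O(\eta^3).$$

Together these estimates show that $v=O(1)$ and $u=e+O(\eta^2)$. With $\zeta:=v-e$ and $g:=Qy+q=O(1)$, we obtain

$$w_s=\zeta+O(\eta^2),\qquad w_y=\zeta-\eta g+O(\eta^2). \tag{13}$$

*Step 3: stationarity.* Since $w_s\ge0$, the negative part of $\zeta$ is $O(\eta^2)$. If $\zeta_i>0$, then $y_i>0$ or $s_i>0$, so $(w_y)_i$ or $(w_s)_i$ vanishes. Hence (13) gives $\zeta=O(\eta)$ and $w_s=O(\eta)$. For $z\in[0,1]^m$, complementarity and $e-y=s-\zeta$ yield

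$$(w_s^t-w_y^t)^\top(z-y^t)\le(w_s^t)^\top(e-y^t)=-(w_s^t)^\top\zeta^t=O(\eta^2)m.$$

By (13), $(g^t)^\top(z-y^t)\le O(\eta)m$. The point $\hat y:=\min\{y,e\}$ satisfies $0\le y-\hat y\le\max\{\zeta,0\}=O(\eta)$. Thus it is $\delta$-stationary for small $\eta$.

Finally, dividing the original identity $\tilde x^\top w=0$ by $\bar u^2$ gives

$$\begin{aligned}\mu\big(\|u\|^2+\eta^2\|y\|^2+\eta^2\|s\|^2\big)={}&u^\top Su+\eta^2\big(\|u\|^2-\|v-u\|^2\big)\\&+\eta^3\big(y^\top Qy+2u^\top Cy\big)+O(\eta^4)N.\end{aligned}$$

Using $Se=0$ and the estimates above, we get $\mu=\eta^2+\eta^3F(\hat y)/N+O(\eta^4)$. This proves (11). □

## 4. Linear families

A sparse vector $\xi$ may be easy to recover from a noisy copy by thresholding. We show that linear maps cannot do this, even if many of their parameters are tuned afterwards.

Let the entries of $R(c)\in\mathbb R^{m\times m}$ and $r(c)\in\mathbb R^m$ be polynomials of degree at most $D$ in $c\in\mathbb R^D$. We call

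$$\mathcal Z(x):=\{R(c)x+r(c)\mid c\in\mathbb R^D\}$$

a *linear family of size $D$*.

We use two known results. The first is the Hanson–Wright inequality [18]. If $w$ has independent centered entries with subgaussian norms bounded by an absolute constant, then, for an absolute $c'>0$,

$$\mathbb P\big(|w^\top Mw-\mathbb E\,w^\top Mw|>s\big)\le2\exp\big(-c'\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).$$

The second is the Warren bound [15, Theorem 6.2.1]: for $s\ge v\ge2$, any $s$ polynomials of degree at most $\Delta$ in $v$ real variables have at most $(50\Delta s/v)^v$ sign patterns.

**Lemma 3.** *For $\alpha_0>0$ and $\tau\in(0,1]$ there is $c_0>0$ such that the following holds for all sufficiently large $m$. Let $\xi\in\{0,1\}^m$ have independent entries and mean $\pi$. Let $g$ be independent of $\xi$, and either standard normal or uniform on $\{-1,1\}^m$. Fix $\alpha\in[0,\alpha_0]$ and a linear family of size $D\le m/\log^2m$. Then, with probability at least $1-\exp(-c_0m)$,*

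$$|\xi^\top z|\le\big((1+\alpha)\|\pi\|+\tau\sqrt m\big)\|z\|\qquad\text{for all } z\in\mathcal Z(g+\alpha\xi).$$

**Proof:** Put $y:=\xi-\pi$, $\tilde x:=(g+\alpha y,1)\in\mathbb R^{m+1}$ and $\theta:=\tau/(\alpha_0+3)$. After adding a scaling parameter, every multiple of an element of the family has the form $z=R\tilde x$. Here $R\in\mathbb R^{m\times(m+1)}$ is polynomial of degree at most $D+1$ in $D+1$ parameters. Define

$$X:=(I+RR^\top)^{-1}R,\qquad U:=XR^\top,\qquad V:=R^\top X.$$

Then $\|X\|\le1$, $0\preceq U\preceq I$, $0\preceq V\preceq I$ and $\operatorname{tr}U=\operatorname{tr}V$. Moreover,

$$z=X\tilde x+Uz,\qquad\|X\tilde x\|\le\|z\|,\qquad\tilde x^\top V\tilde x\le\|z\|^2. \tag{14}$$

Consider the four quantities

$$y^\top X\tilde x,\qquad\|X\tilde x\|^2,\qquad y^\top Uy,\qquad\tilde x^\top V\tilde x. \tag{15}$$

For fixed parameters, each is a quadratic polynomial in $(g,y)$ whose quadratic and linear parts have norms bounded in terms of $\alpha_0$. Apply the Hanson–Wright inequality to the former and the subgaussian tail bound to the latter. Each quantity is then within $\theta^4m/2$ of its mean, except with probability $\exp(-\Omega(m))$.

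We make this uniform in the parameters. The entries of $X,U,V$ are quotients of polynomials of degree $O(m^2)$ by $\det(I+RR^\top)>0$. Compare each entry with all multiples of $m^{-2}$ in $[-1,1]$. The outcomes are the signs of $O(m^4)$ polynomials, so there are $m^{O(D)}=\exp(o(m))$ patterns.

Parameters with the same pattern give matrices at distance $O(1/m)$. If $\|g\|\le2\sqrt m$, the corresponding quantities (15) differ by $O(1)$, and so do their means. Take a union bound over one representative of each pattern. With probability $1-\exp(-\Omega(m))$, the quantities (15) are within $\theta^4m$ of their means for all parameters simultaneously.

Assume this event, and scale $z\ne0$ so that $\|z\|=\theta\sqrt m$. We have $\mathbb E\,\tilde x\tilde x^\top\succeq I$ and $\mathbb E\,yy^\top\preceq I$. Hence (14) gives

$$\operatorname{tr}U=\operatorname{tr}V\le2\theta^2m,\qquad\|Uy\|^2\le y^\top Uy\le3\theta^2m,\qquad\|X\|_F\le(1+\theta)\|z\|.$$

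The mean of $y^\top X\tilde x$ is $\alpha\sum_iX_{ii}\pi_i(1-\pi_i)$, whose modulus is at most $\alpha\|\pi\|\|X\|_F$. Therefore,

$$|y^\top z|\le|y^\top X\tilde x|+\|Uy\|\|z\|\le\big(\alpha(1+\theta)\|\pi\|+3\theta\sqrt m\big)\|z\|.$$

The assertion follows from $\|\pi\|\le\sqrt m$ and $|\pi^\top z|\le\|\pi\|\|z\|$. □

## 5. Lower bound for deterministic algorithms

We first fix the sizes for this section and the next. Given an integer $\nu\ge0$, put $\kappa:=3\nu+8$ and take $\eta$ from Lemma 2. Let $L$ be the largest power of two with $\varepsilon\sqrt L\le\eta^4$. Put $m:=L^{3\nu+7}$ and $p:=\lfloor\varepsilon^{-\nu}\rfloor$. For small $\varepsilon$,

$$L\ge\tfrac12\eta^8\varepsilon^{-2},\qquad p\le L^\nu,\qquad n=3Lm\le\varepsilon^{-6\nu-16}. \tag{16}$$

The following proof builds the matrix while the algorithm runs, in the manner of the resisting oracles of [16, 12].

**Theorem 2.** *For every integer $\nu\ge0$ there is $c>0$ such that, for all sufficiently small $\varepsilon$, the following holds for some $n\le\varepsilon^{-6\nu-16}$. Every deterministic algorithm that uses at most $c\varepsilon^{-2}$ solves of order at most $\varepsilon^{-\nu}$ fails to return an $\varepsilon$-solution for some symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$. For solves of order 1, one can take $n=O(\varepsilon^{-4}\log^2(1/\varepsilon))$.*

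**Proof:** Suppose that the algorithm uses at most $L-3$ solves. Append one product to compute the vector $\hat y$ of Lemma 2 from its output, with $\hat y:=0$ if the formula is undefined. Append a product with $(0,\hat y,0)$, and pad the run to exactly $L-1$ queries.

*Certificates.* A vector $z$ equals $K^+b$ if and only if there are $w$ and $r$ with

$$z=K^\top w,\qquad r=Kz-b,\qquad K^\top r=0.$$

For a solve of order $p$, this is a solvable system in $\zeta=(z,w,r)$ of the form

$$\Big(H'+\sum_{j=1}^{3p}M_j'AN_j'\Big)\zeta=b'. \tag{17}$$

When answering a query, we choose a solution $\zeta$ and *record* the vectors $N_j'\zeta$. Any symmetric matrix that agrees with $A$ on these vectors gives the same answer. The argument of a product is among its recorded vectors.

Let $Z_t$ be the span of the blocks $y^t$ of all vectors $(u,y,s)$ recorded so far. Its dimension is at most $3pL$.

*Construction.* We use the matrix (10), with $Q$ and $q$ from (7). Initially all $G_t$ are zero, and $\xi^1$ is any 0–1 vector with $|\phi(\xi^1)-1|\le0.01$. After $t-1$ queries, we will have fixed $\xi^1,\dots,\xi^t$ and $G_1,\dots,G_{t-1}$ so that, at that moment,

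$$\|\Pi_{Z_t}\xi^t\|\le3\rho^{1/4}\sqrt k. \tag{18}$$

This is trivial for $t=1$.

The $t$th query is determined by the earlier answers. Draw $\xi^{t+1}$ with independent Bernoulli entries of mean $\rho$, and draw $g$ uniformly from $\{-1,1\}^m$. With $\alpha:=\rho^{-1/4}$ and $x:=g+\alpha\xi^{t+1}$, set

$$G_t:=\frac1{\alpha k}(I-\Pi_{Z_{t+1}})\,x\,(\xi^t)^\top(I-\Pi_{Z_t}). \tag{19}$$

This change does not affect $A$ on the recorded vectors, so all earlier answers remain valid. We answer the $t$th query with the new matrix.

The matrix in (17) is now $K_0+UV^\top$. Here $K_0$ does not depend on $x$, while $U$ and $V$ have $6p$ columns each, all affine in $x$. Let $\Pi_0$ project onto $\ker K_0$. Any solution of (17) satisfies

$$\zeta=K_0^+(b'-UV^\top\zeta)+\Pi_0\zeta.$$

Replace $\Pi_0\zeta$ by its orthogonal projection onto the range of $\Pi_0V$. This changes $\zeta$ by a vector annihilated by both $K_0$ and $V^\top$. Thus some solution lies in the span of $K_0^+b'$ and the columns of $K_0^+U$ and $\Pi_0V$. We use this solution.

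The updated space $Z_{t+1}$ then lies in the span of at most

$$D:=3pL+3p(12p+1)\le m/\log^2m$$

fixed affine functions of $x$. This span is a linear family of size $D$. Lemma 3 with $\pi=\rho e$ and $\tau=\rho$ gives, with probability $1-o(1)$,

$$\|\Pi_{Z_{t+1}}\xi^{t+1}\|\le(2+\alpha)\rho\sqrt m\le3\rho^{1/4}\sqrt k.$$

Also, $|\phi(\xi^{t+1})-1|\le0.01$ with probability $1-o(1)$. For the space $Z_{t+1}$ before the update, Markov's inequality gives $\|\Pi_{Z_{t+1}}g\|^2\le6pL\le k$ with probability at least $1/2$. We fix an outcome with all three properties. This establishes (18) for $t+1$.

*The result is a chain.* By (19) and these bounds,

$$kG_t=(\xi^{t+1}+\rho^{1/4}g+r_1)(\xi^t+r_2)^\top,\qquad\|r_1\|,\|r_2\|\le4\rho^{1/4}\sqrt k.$$

For $z\in[0,1]^m$ we have $\|z\|^2\le k\phi(z)$, $|g^\top z|\le k\phi(z)$ and $0\le(\xi^t)^\top z\le1.01k$. Hence (6) holds with $O(\rho^{1/4})$ in place of $\omega$. Moreover, $\|G_t\|=O(\rho^{-1/4})$. For small $\rho$, we have constructed a chain.

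All answers are correct for the final matrix, and $\hat y^L\in Z_L$. By (18),

$$(\xi^L)^\top\hat y^L\le3\rho^{1/4}\sqrt k\,\|\hat y^L\|.$$

Lemma 1(i) shows that $\hat y$ is not $\delta$-stationary. By Lemma 2, the output is not an $\varepsilon$-solution. In view of (16), this proves the first assertion.

If $p=1$, then $D=O(L)$. The same proof then works with $\kappa=3$ and $m=O(L\log^2L)$. □

For an ordinary symmetric eigenvalue problem, the residual bounds the error in the eigenvalue. So a fixed accuracy costs a fixed number of products. The next result shows that this fails for the EiCP.

**Corollary 1.** *There is an absolute constant $c>0$ such that the following holds for infinitely many $n$. No deterministic algorithm with at most $c\sqrt n/\log n$ solves of order 1 returns, for every symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, a number within distance $c$ of some complementary eigenvalue of $A$.*

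**Proof:** Use the construction for $p=1$, where $L=\Omega(\sqrt n/\log n)$. Suppose that the algorithm stops after $R\le L/8-1$ queries. Let $A'$ be the current matrix, in which $G_t=0$ for $t>R$. Continue with dummy queries to obtain a complete chain with matrix $A$. The algorithm has the same output on $A$ and $A'$.

Let $F'$ be the objective belonging to $A'$. For every feasible $y$, (6) and $4\omega<1/4$ give

$$\frac3\rho F'(y)=2(\xi^1)^\top y^1+2\sum_{t\le R}(y^{t+1})^\top G_ty^t-\frac k4\sum_t\phi(y^t)^2\le2.1(R+1)k.$$

For $L\ge8$, Lemma 1(ii) shows that $F$ exceeds $\max F'$ by at least $0.4L\rho k/3=400\delta N$ at every $\delta$-stationary point of the complete chain. Lemma 2 applies to exact solutions for both matrices. By (11), each complementary eigenvalue of $A$ exceeds each one of $A'$ by more than the absolute constant $100\delta\eta^3$. □

## 6. Lower bound for randomized algorithms

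A few random products would reveal the matrices (19). We therefore hide the chain in Gaussian noise. The underlying phenomenon is that a sparse spike below the spectral threshold is inaccessible to first-order methods. It was established in [7] for a fixed number of coordinatewise iterations. Here it is needed for arbitrary algorithms and for many coupled spikes.

Let all entries of $\xi^1,\dots,\xi^L$ be independent Bernoulli variables with mean $\rho$. Put

$$G_t:=\frac1k\xi^{t+1}(\xi^t)^\top+\frac{20}{\sqrt m}W_t, \tag{20}$$

where the $W_t$ have independent standard normal entries. The sizes are those in (16).

**Lemma 4.** *With probability $1-\exp(-\Omega(m))$, the data (20) form a chain.*

**Proof:** The bounds $|\phi(\xi^t)-1|\le0.01$ and $\|W_t\|\le3\sqrt m$ hold with the stated probability. They give $\|G_t\|\le62\le1/\rho$.

Let $s\in[k,m]$ be an integer. The polytope $\{z\in[0,1]^m\mid e^\top z\le s\}$ has at most $(3/\rho)^s$ vertices, all of them 0–1 vectors. For two vertices, $z^\top W_tz'$ is normal with variance at most $s^2$. By a union bound,

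$$|z^\top W_tz'|\le3s^{3/2}\sqrt{\log(3/\rho)}$$

holds on the whole polytope, except with probability $2\exp(-2s)$. Assume this for all $s$ and $t$.

Given $z,z'\in[0,1]^m$, put $\psi:=\max\{1,\phi(z),\phi(z')\}$ and $s:=\lceil k\psi\rceil$. The left-hand side of (6) is then at most $170\sqrt{\rho\log(3/\rho)}\,k\psi^2$. This gives (6) for small $\rho$. □

### 6.1. Description of a run

Consider a deterministic algorithm that is told $\xi^1$ and performs $R\le L$ Krylov rounds of length $p$ on the matrix (10).

A product with $(u,y,s)$ is a known linear function of this vector and of the $2(L-1)$ *elementary products* $G_ty^t$ and $G_t^\top y^{t+1}$. We reveal these one at a time in a fixed order, and call them steps $l=1,\dots,\ell$. Then $\ell\le2L^{\nu+2}$. The argument of step $l$ belongs to a block $s(l)$, and its value belongs to a neighboring block $t(l)$.

Suppose that step $l$ computes $Gz$, where $G$ is some $G_t$ or $G_t^\top$. Let $\mathcal R$ and $\mathcal L$ be the spans of the earlier arguments of $G$ and $G^\top$, respectively. Let $\hat z$ be the unit vector in the direction of $z-\Pi_{\mathcal R}z$, or zero if this difference vanishes. Then

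$$Gz=G\Pi_{\mathcal R}z+(\hat z^\top z)\,\Pi_{\mathcal L}G\hat z+(\hat z^\top z)(I-\Pi_{\mathcal L})G\hat z. \tag{21}$$

The first two terms are known linear combinations of earlier values and arguments.

For the third term we use the standard Gaussian conditioning argument [2, 20]. Given all $\xi^t$, the earlier steps are linear measurements of the Gaussian part $W$ of $G$. They leave $(I-\Pi_{\mathcal L})W(I-\Pi_{\mathcal R})$ distributed as it would be for a fresh copy of $W$. Hence the joint law of the $\xi^t$ and the run is unchanged if we replace $(I-\Pi_{\mathcal L})G\hat z$ by $\frac{20}{\sqrt m}(I-\Pi_{\mathcal L})v_l$, where

$$v_l:=g_l+\alpha_l\xi^{t(l)},\qquad\alpha_l:=\frac{(\xi^{s(l)})^\top\hat z}{20\rho\sqrt m}, \tag{22}$$

and $g_l$ is a fresh standard normal vector. The run is now a function of $\xi^1,v_1,\dots,v_\ell$.

Let $Z_t(l)$ be the span of the arguments in block $t$ up to step $l$. We measure progress by

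$$o_t(l):=\frac{\|\Pi_{Z_t(l)}\xi^t\|}{\rho\sqrt m}\le\frac1\rho,\qquad o_{L+1}(l):=0.$$

The nonzero vectors $\hat z$ belonging to the same $G$ are orthonormal. Thus, for $t\ge2$,

$$\Big(\sum_{j\le l,\ t(j)=t}\alpha_j^2\Big)^{1/2}\le\frac{o_{t-1}(l)+o_{t+1}(l)}{20}. \tag{23}$$

For a block $t$ and a step $l$, consider the steps $j<l$ with $t(j)=t$. We call such a step *old* if it belongs to an earlier round than $l$, and *new* otherwise. Let $\alpha^{\rm old}$ and $\alpha^{\rm new}$ be the Euclidean norms of the corresponding two lists of coefficients $\alpha_j$.

**Lemma 5.** *With probability $1-\exp(-\Omega(m))$, for all $t\ge2$ and all $l$,*

$$\alpha^{\rm old}\le1\quad\text{implies}\quad o_t(l)\le3+2\alpha^{\rm new}. \tag{24}$$

**Proof:** It suffices to treat one pair $(t,l)$.

*Fixed coefficients.* First suppose that the $\alpha_j$ in (22) are replaced by fixed numbers with $\alpha^{\rm old}\le1$ and $\alpha^{\rm new}\le1/\rho$. The run remains the same function of $\xi^1$ and the $v_j$.

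Condition on all $\xi^s$ with $s\ne t$, on all $v_j$ with $t(j)\ne t$, and on the old $v_j$. The entries of $\xi^t$ are then independent, with means

$$\pi_i=\frac{\rho\Lambda_i}{1-\rho+\rho\Lambda_i}.$$

Here $\Lambda_i$ is the likelihood ratio, for $\xi_i^t=1$ against $\xi_i^t=0$, of the $i$th entries of the old $v_j$. The $\pi_i$ are independent random variables in $[0,1]$. Writing $\mathbb E_0$ for the expectation given $\xi_i^t=0$, we have

$$\mathbb E\,\pi_i^2=\mathbb E_0\frac{\rho^2\Lambda_i^2}{1-\rho+\rho\Lambda_i}\le\frac{\rho^2\exp\big((\alpha^{\rm old})^2\big)}{1-\rho}\le3\rho^2.$$

By Hoeffding's inequality, $\|\pi\|\le2\rho\sqrt m$ except with probability $\exp(-2\rho^4m)$.

An orthogonal change of variables turns the new $v_j$ into one vector $x=g+\alpha^{\rm new}\xi^t$, with $g$ standard normal, and further independent standard normal vectors. We condition on the latter as well. If there is no new step, let $x$ be an independent standard normal vector.

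Now every $v_j$ with $j<l$ is a fixed affine function of $x$. All vectors of earlier rounds are fixed, and so are the data $z_0,M_1,\dots,M_p$ of the current round.

Every vector chosen in the current round has the form (3). By (21), the value of step $j$ is a linear combination of $v_j$ and of earlier arguments and values. Every element of $Z_t(l)$ is a linear combination of arguments. Regard all coefficients in these combinations as free parameters. There are at most

$$2p^3+\ell(2\ell+1)+\ell\le6\ell^3\le m/\log^2m$$

of them. By induction along the round, each vector is affine in $x$ and polynomial of degree at most $\ell+p+1$ in the parameters. Hence $Z_t(l)\subset\mathcal Z(x)$ for a fixed linear family of size $6\ell^3$.

Lemma 3 with $\tau=\rho$ now gives $o_t(l)\le2(1+\alpha^{\rm new})+1$, except with probability $\exp(-\Omega(m))$. This estimate is uniform in the fixed coefficients.

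*Adaptive coefficients.* In the actual model, $\alpha_j$ is a function of $\xi:=(\xi^1,\dots,\xi^L)$ and $v_1,\dots,v_{j-1}$. With $\varphi$ the standard normal density, the joint density of $(\xi,v_1,\dots,v_\ell)$ is

$$\mathbb P(\xi)\prod_{j=1}^\ell\varphi\big(v_j-\alpha_j\xi^{t(j)}\big). \tag{25}$$

Except with probability $\exp(-\Omega(m))$, we have $\|g_j\|\le2\sqrt m$ for all $j$. At such a point, round each $\alpha_j$ towards zero to a multiple $\hat\alpha_j$ of $m^{-2}$. This changes each factor in (25) by a factor of at most $\exp(3/m)$. So (25) is at most twice the density, at the same point, of the model with fixed coefficients $\hat\alpha$.

Rounding does not increase $\alpha^{\rm old}$ or $\alpha^{\rm new}$, and $\alpha^{\rm new}\le1/\rho$ by (23). Moreover, $o_t(l)$ is the same function of $(\xi,v_1,\dots,v_\ell)$ in both models. Thus a point that violates (24) also violates it in the model with coefficients $\hat\alpha$, to which the first part applies.

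There are at most $m^{3\ell}=\exp(o(m))$ possible vectors $\hat\alpha$. Summing the estimate for fixed coefficients over them completes the proof. □

### 6.2. The main theorem

**Theorem 3.** *For every integer $\nu\ge0$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. There are $n\le\varepsilon^{-6\nu-16}$ and a distribution of symmetric matrices $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$ on which every randomized algorithm using at most $c\varepsilon^{-2}$ Krylov rounds of length at most $\varepsilon^{-\nu}$ returns an $\varepsilon$-solution with probability at most $\exp(-1/\varepsilon)$.*

**Proof:** Let $A$ be given by (7), (10) and (20). By fixing the random seed, we may assume that the algorithm is deterministic. As in Theorem 2, append one round to compute $\hat y$ and one round to multiply by $(0,\hat y,0)$.

Let $J:=\lceil\log_2(1/\rho)\rceil$. By (16), we can choose $c$ so that the total number $R$ of rounds satisfies $RJ<L$.

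Assume the event of Lemma 5, and put $t_r:=1+(r-1)J$. We claim that, for every step $l$ of round $r$,

$$o_t(l)\le9+\rho^{-1}2^{\,t_r-t}\qquad\text{for all } t. \tag{26}$$

We use induction on $l$, noting that the right-hand side increases with $r$. For $t\le t_r$, the claim follows from $o_t(l)\le1/\rho$.

Let $t>t_r$. If $r=1$, then $\alpha^{\rm old}=0$. Otherwise, the induction hypothesis gives $o_{t-1},o_{t+1}\le10$ at the end of round $r-1$. In both cases $\alpha^{\rm old}\le1$, by (23). Now (24), (23) and the induction hypothesis yield

$$o_t(l)\le3+\frac{o_{t-1}(l-1)+o_{t+1}(l-1)}{10}\le4.8+\frac14\rho^{-1}2^{\,t_r-t}.$$

This proves (26).

Since $L\ge t_R+J$, we obtain $o_L(\ell)\le10$. Because $\hat y^L\in Z_L(\ell)$, it follows that

$$(\xi^L)^\top\hat y^L\le10\sqrt\rho\,\sqrt k\,\|\hat y^L\|.$$

If the data form a chain and $\rho$ is small, Lemmas 1(i) and 2 show that the output is not an $\varepsilon$-solution.

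Finally, condition the distribution on being a chain. Then $\|A\|\le1$ always holds. By Lemmas 4 and 5, the success probability is $\exp(-\Omega(m))$, which is below $\exp(-1/\varepsilon)$ for small $\varepsilon$. □

**Corollary 2.** *The lower bounds of Theorems 2 and 3 also hold for the following problem. The known data are a box $\mathcal B\subset\mathbb R^n$ of diameter 1 and a vector $b$ with $\|b\|\le1$. Queries are made to a symmetric matrix $Q$ with $\|Q\|\le1$. The task is to find $z\in\mathcal B$ with*

$$\|z-P_{\mathcal B}(z+Qz+b)\|\le\varepsilon,$$

*where $P_{\mathcal B}$ is the Euclidean projection.*

**Proof:** Take $\mathcal B:=[0,N^{-1/2}]^N$ and $b:=q/\sqrt N$. Given such a point $z$, put $y:=\sqrt Nz$ and $g:=Qy+q$. Let $\bar y$ be the projection of $y+g$ onto $[0,1]^N$. Then $\|\bar y-y\|_*\le\varepsilon\sqrt L$ and $\|g\|_*\le2$. For $z'\in[0,1]^m$, the projection inequality in block $t$ gives

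$$(g^t)^\top(z'-y^t)\le(\bar y^t-y^t)^\top(z'-\bar y^t+g^t)\le3\varepsilon\sqrt L\,m.$$

We may assume $3\eta^4\le\delta$, so $y$ is $\delta$-stationary. Both proofs now apply with $Q$ in place of $A$ and with $\hat y:=y$. □

## 7. Conclusions

We have shown that the dimension-free oracle complexity of the symmetric EiCP with $B=I$ and $\|A\|\le1$ is $\Theta(\varepsilon^{-2})$. Spectral BAS with Euclidean normalization attains this bound with one product per iteration. Polynomially long Krylov runs do not lower the exponent, and for deterministic algorithms exact Newton steps do not either. On the hard problems, any such linear computation advances only a bounded number of links along a chain of length $\Theta(\varepsilon^{-2})$.

The hard matrices are dense and large, and the constants in the lower bounds are small. Thus the results do not predict the behavior on a particular sparse instance, nor do they apply to methods that read all entries of $A$. Two questions remain open here. The first is whether Theorem 2 holds for randomized algorithms with exact solves. The second is whether the lower bound for products already holds for $n$ of order $\varepsilon^{-2}$, which would match the trivial upper bound of $n$ products.
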